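# Why Does the Chain-of-Thought Bound Hold? A Proof by Unanimous Vote

Claude

*Autonomous unpublished manuscript*

## Abstract

Tutunov et al. (2023) proved that an ideal large language model (LLM), prompted with chain-of-thought examples, answers almost as if it knew their hidden context. The error is bounded by a product of ambiguity ratios. We give a short proof of this theorem. Each piece of the prompt casts an independent vote for a context, and the model's posterior is the outcome of the vote conditioned on unanimity. A unanimous vote is wrong only when every voter is wrong, which gives the product. The proof needs no further assumptions, removes a factor of 2, and bounds the total variation distance. A small variation gives the exact worst-case error, including for non-uniform priors.

## 1. Introduction

Large language models can perform new tasks from a few examples placed in their prompts (Brown et al., 2020). On reasoning tasks they do better when the examples spell out intermediate steps, a technique known as chain-of-thought (CoT) prompting (Wei et al., 2022). One explanation is that the examples reveal a hidden variable, which determines the kind of reasoning required.

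**Bayesian Accounts of In-Context Learning:** Xie et al. (2022) developed this explanation for mixtures of hidden Markov models, and Wies et al. (2023) obtained finite-sample guarantees. Jiang (2023) expressed prediction error through *ambiguity*, the posterior probability of misreading the intention behind a message. More recently, Jiao et al. (2026a, Theorems 12 and 17) gave zero-shot and few-shot ambiguity bounds in a framework that includes pretraining error and imbalanced priors. Recent few-shot analyses proceed through likelihood ratios between each competing task and the true one (Jiao et al., 2026b, Section 6.5.3; Tong et al., 2026, Appendix F).

**Bounds for Chains of Thoughts:** Tutunov et al. (2023) extended Jiang's approach to chains whose intentions evolve under a common context. Their Theorem 3.2, the subject of this paper, has since been applied with the same constant (Xu et al., 2024). Its proof writes the LLM's prediction as a quotient with two remainder terms, splits each remainder into factors, and estimates the factors by summing over intentions. In a related model, Hu et al. (2024) analyse CoT prompting as Bayesian model averaging.

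**Contributions of This Paper:** We replace these estimates by one experiment. Give each piece of the prompt to a separate reader, who votes for a context by sampling from the posterior given that piece alone. Informally, the proof is

$$
\text{error}\;\le\;\Pr(\text{all wrong}\mid\text{all agree})\;\le\;\frac{\Pr(\text{all wrong})}{\Pr(\text{all right})}.
$$

The votes are independent, so the right-hand side is already a product. The argument has no remainder terms, no sums over intentions, and no likelihood-ratio estimates for individual contexts.

The ingredients are known. Bounding prediction error by the posterior mass of the wrong hypotheses is standard (Jiang, 2023, Proposition 2; Jiao et al., 2026a, proof of Theorem 12). Multiplying posteriors that come from independent evidence is multiplicative opinion pooling (Dietrich, 2010). The description of a normalised product as independent draws conditioned to agree appears in Hinton (2002) and Hill (2011). Our contribution is to derive the CoT theorem from this description and to determine its sharp form.

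## 2. Formulation of the Model

We use the setting of Tutunov et al. (2023) and write $q$ for their true language distribution $q_{\texttt{True}}$.

### 2.1. Chains in the True Language

A context $c$ is drawn from a positive prior $q(c)$ on a finite set $C$. It generates hidden intentions $\theta_i$ and visible messages $x_i$ according to

$$
\theta_0\sim q(\cdot\mid c),\qquad \theta_i\sim q(\cdot\mid x_{0:i-1},\theta_{0:i-1},c)\ \ (i\ge 1),\qquad x_i\sim q(\cdot\mid\theta_i),
$$

until a stop token appears. Intentions and messages are discrete. We call $x_0$ the *task* and the later messages its *continuation*.

### 2.2. Chains in LLMs

**Few-Shot Prompts:** A prompt contains $N$ example chains $Z_1,\dots,Z_N$, of any lengths, and the task $x_0$ of a further chain. We put $Z_0=x_0$ and denote the prompt by $D=(Z_0,\dots,Z_N)$. The chains share one context and are independent given it. Thus, for any set $S$ of continuations,

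$$
q(c,D,S)=q(c)\,q(S\mid x_0,c)\prod_{k=0}^N q(Z_k\mid c). \tag{1}
$$

The LLM is assumed to match the language:

$$
p_{\texttt{LLM}}(S\mid D)=q(S\mid D). \tag{2}
$$

Equations (1) and (2) are the modelling premises of the original theorem (Tutunov et al., 2023, Section 2.2 and Appendix A).

**Ambiguity:** Suppose $Z_k$ was generated by the context $c^*$ and the sequence of intentions $\Theta_k^*$. Its ambiguity is

$$
\epsilon_k=\epsilon(Z_k)=1-q(c^*,\Theta_k^*\mid Z_k).
$$

Generated values have positive probability, so $\epsilon_k<1$. Dropping the requirement on the intentions can only increase a probability, so

$$
q(c^*\mid Z_k)\ge 1-\epsilon_k>0. \tag{3}
$$

## 3. LLMs Follow a Unanimous Vote

As in the original theorem, we first take all contexts to be equally likely. Section 4 lifts this restriction.

**Assumption 3.1.** $q(c)=1/|C|$ for every $c\in C$.

**Main Theorem:** We compare the LLM with a speaker who knows the context.

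---

**Problem Setup**

- The task $x_0$ and the examples $Z_1,\dots,Z_N$ are generated from a context $c^*$.
- The LLM sees the prompt $D$ and answers according to $p_{\texttt{LLM}}(\cdot\mid D)$.
- The informed speaker answers according to $q(\cdot\mid x_0,c^*)$.

---

**Theorem 3.2.** *Under Assumption 3.1, every set $S$ of continuations satisfies*

$$
\big|p_{\texttt{LLM}}(S\mid D)-q(S\mid x_0,c^*)\big|\;\le\;\frac{\epsilon(x_0)}{1-\epsilon(x_0)}\prod_{k=1}^N\frac{\epsilon(Z_k)}{1-\epsilon(Z_k)}. \tag{4}
$$

To recover Theorem 3.2 of Tutunov et al. (2023), let $S$ consist of the continuations that begin with given messages $(x_r)_{1\le r\le m}$. The left-hand side of (4) is then theirs, and the right-hand side is half of theirs. Since $S$ is arbitrary, (4) also covers events such as reaching the correct final answer by any chain.

*Proof.* Let $w=q(c\ne c^*\mid D)$. By (1) and (2),

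$$
p_{\texttt{LLM}}(S\mid D)=(1-w)\,q(S\mid x_0,c^*)+w\,b
$$

for some probability $b\in[0,1]$. Hence the left-hand side of (4) is at most $w$.

Now let readers $k=0,\dots,N$ vote independently, with reader $k$ choosing $c$ with probability $q(c\mid Z_k)$. Call a vote *right* if it is $c^*$ and *wrong* otherwise. The prior is uniform, so (1) and Bayes' rule give, as functions of $c$,

$$
q(c\mid D)\;\propto\;\prod_{k=0}^N q(Z_k\mid c)\;\propto\;\prod_{k=0}^N q(c\mid Z_k)\;=\;\Pr(\text{all vote for }c).
$$

Normalising, we obtain

$$
w=\frac{\Pr(\text{all agree on a wrong context})}{\Pr(\text{all agree})}\;\le\;\frac{\Pr(\text{all wrong})}{\Pr(\text{all right})}\;\le\;\prod_{k=0}^N\frac{\epsilon_k}{1-\epsilon_k},
$$

where the last step uses independence and (3). ∎

## 4. How Much Can CoT Examples Guarantee?

This section records consequences of the argument. None of them is needed for Theorem 3.2. We start with examples of bounded ambiguity.

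**Condition 4.1.** There is a $\delta\in[0,\tfrac12)$ with $\epsilon_k\le\delta$ for $1\le k\le N$.

Under this condition, (4) bounds the error by $\frac{\epsilon_0}{1-\epsilon_0}\rho^N$ with $\rho=\frac{\delta}{1-\delta}<1$. This is the geometric rate of Tutunov et al. (2023).

**Arbitrary Context Priors:** Define

$$
\gamma=\max_{c\in C}\frac{q(c^*)}{q(c)},\qquad R=\gamma^N\prod_{k=0}^N\frac{\epsilon_k}{1-\epsilon_k}.
$$

Here $\gamma$ is the skewness parameter of Tutunov et al. (2023, Section 4), whose bound for non-uniform priors is $2R$. The same vote gives the best possible bound in these parameters.

**Theorem 4.2.** *For any positive prior and every set $S$ of continuations,*

$$
\big|p_{\texttt{LLM}}(S\mid D)-q(S\mid x_0,c^*)\big|\;\le\;\frac{R}{1+R}. \tag{5}
$$

*For every $N$, every $\gamma\ge1$ and all $\epsilon_0,\dots,\epsilon_N\in[0,1)$, equality holds for some language, prompt and set $S$ with these parameters.*

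*Proof.* The error is still at most $w$, since that step did not use the prior. Substituting $q(Z_k\mid c)=q(c\mid Z_k)\,q(Z_k)/q(c)$ into (1) gives

$$
q(c\mid D)\;\propto\;\left(\frac{q(c^*)}{q(c)}\right)^{N}\Pr(\text{all vote for }c). \tag{6}
$$

The first factor equals $1$ at $c^*$ and is at most $\gamma^N$ elsewhere. Therefore

$$
\frac{w}{1-w}\;\le\;\gamma^N\,\frac{\Pr(\text{all wrong})}{\Pr(\text{all right})}\;\le\;R,
$$

which rearranges to $w\le R/(1+R)$. Appendix A constructs the case of equality. ∎

In particular, the error decays geometrically when every example has ambiguity at most some fixed $\delta<1/(1+\gamma)$. Jiao et al. (2026a) also find a threshold arising from prior imbalance in their model. Here the threshold is exact. If every example has ambiguity $1/(1+\gamma)$, then $R=\epsilon_0/(1-\epsilon_0)$, and the worst-case error equals $\epsilon_0$ for every $N$.

## 5. Conclusion

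Under a uniform prior, an ideal LLM selects a context as independent readers of its prompt would if they were required to agree. The bound of Tutunov et al. (2023) follows by comparing the chance that all readers are wrong with the chance that all are right. Their two-level graphical model enters only through the independence (1) and the inequality (3).

**Future Work:** Like the original theorem, our results assume an exact match between the LLM and the language, and examples that are independent given the context. It would be interesting to find a similar argument for dependent examples, such as those retrieved in response to the task.

## A. Proof of Equality in Theorem 4.2

Take two contexts with $q(c^*)=\gamma/(1+\gamma)$ and $q(c')=1/(1+\gamma)$, so that the skewness is $\gamma$. Let each intention emit its own distinct message with probability one. The messages then determine the intentions.

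A chain opens with one of the distinct messages $a_0,\dots,a_{N+1}$. Put $t=q(c')/(N+1)$ and assign the joint probabilities

$$
q(c^*,a_k)=t(1-\epsilon_k),\qquad q(c',a_k)=t\,\epsilon_k\qquad(0\le k\le N).
$$

For each context these sum to at most $q(c')\le q(c^*)$, and the rest of that context's prior mass goes to $a_{N+1}$. After $a_0$, the chain says "yes" under $c^*$ and "no" under $c'$, and then stops. After any other opening it stops at once. This language has the form given in Section 2.1.

Choose $x_0=a_0$ and $Z_k=(a_k,\langle\text{END}\rangle)$ for $1\le k\le N$. Each piece has positive probability under $c^*$, and the $k$-th piece has ambiguity exactly $\epsilon_k$. By (6),

$$
\frac{q(c'\mid D)}{q(c^*\mid D)}=\gamma^N\prod_{k=0}^N\frac{\epsilon_k}{1-\epsilon_k}=R.
$$

For $S=\{(\text{no},\langle\text{END}\rangle)\}$ we therefore have $p_{\texttt{LLM}}(S\mid D)=q(c'\mid D)=R/(1+R)$, while $q(S\mid x_0,c^*)=0$. This is equality in (5). ∎
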